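# Robust Learning of Halfspaces under Unknown Low-Degree Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a halfspace when an adversary corrupts an $\eta$ fraction of the sample. Efficient algorithms with dimension-free error nearly linear in $\eta$ are known for a few specific distributions, and for distributions with strong anti-concentration. They do not cover data whose features are nonlinear functions of hidden causes.

We give a single polynomial-time algorithm with error $\eta\cdot\mathrm{polylog}(1/\eta)$ whenever the examples are a bounded-degree polynomial function of hidden independent variables, each Gaussian or discrete with bounded bias. The polynomial map is unknown, the number of hidden variables is unrestricted, and their law may be reweighted by an unknown bounded function. The proof combines a constant-degree sum-of-squares certificate, valid on small subsets of such a distribution, with an efficient predictor that may abstain. As a special case, we answer the question of Diakonikolas, Kane, Kontonis, Liu and Zarifis on learning polynomial threshold functions to near-linear error.

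## 1 Introduction

This paper is about *robust learning* of halfspaces. The learner receives examples labelled by a halfspace, after an adversary has replaced an $\eta$ fraction of them. With unlimited computation it can achieve error $O(\eta)$ under any distribution. In polynomial time, even nontrivial error appears impossible without some assumption on the examples [Dan16]. The question is which assumptions suffice.

Two kinds have been successful. The first asks that every one-dimensional projection be well spread, as it is under a log-concave distribution [ABL17, DKM26]. The second fixes the distribution and exploits its coordinates. For the uniform distribution on the hypercube, error $\eta^{\Omega(1)}$ was obtained in [CKSV25] and improved to $\tilde O(\eta)$ in [D+26]. For the vector of low-degree monomials of a Gaussian, where halfspaces are polynomial threshold functions, [DKKLZ24] obtain error $O(\eta^{1-c})$ for each constant $c>0$. They leave $\tilde O(\eta)$ open.

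Both of these fixed distributions have the form $x=P(z)$, where $z$ has independent coordinates and $P$ has low degree. Their algorithms know $P$ and see $z$. In a generative model neither is available, and known methods for estimating $P$ need additional genericity assumptions [CLLZ23]. The data need not be well spread either: half of it may lie in a hyperplane. We ask whether the mere existence of a low-degree generator makes robust learning tractable.

We show that it does, with error optimal up to a polylogarithmic factor. Our algorithm never estimates the generator. It repeatedly rescales the examples, labels those it is confident about, and continues with the rest. The analysis has two parts. The first shows that, on every not-too-small subset of the data, a semidefinite program of polynomial size finds a scaling under which the target has a large average margin. This holds however irregular the subset is. The second turns a large average margin into a partial classifier whose number of mistakes is nearly linear in the number of corruptions.

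The same algorithm learns multiclass linear classifiers and polynomial threshold functions under all of these distributions.

## 2 Algorithm

### 2.1 The Setting

Examples are vectors in $\mathbb R^N$ with first coordinate $1$. Thus no example is zero, and a halfspace can be written as $f^*(x)=\mathrm{sign}(w^*\cdot x)$ with $\|w^*\|=1$. We write $\mathrm{avg}_R$ for the average over a multiset $R$, and $\log$ for the logarithm to base two.

**Definition 1 (Source).** Let $r\ge1$, $\alpha\in(0,1/2]$ and $B\ge1$. Let $\mu$ be the law of $z=(z_1,\dots,z_n)$, whose coordinates are independent. Each coordinate is either a standard Gaussian, or takes finitely many values, each with probability at least $\alpha$. A function of $z$ has *degree at most $r$* if it is a polynomial of degree at most $r$ in the Gaussian coordinates and in the indicators of the values of the other coordinates.

A distribution $D$ is an *$(r,\alpha,B)$-source* if it is the law of $P(z)$, where every coordinate of $P$ has degree at most $r$, and $z$ has density at most $B$ with respect to such a $\mu$.

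Sources include linear mixtures of arbitrarily many random signs, Gaussians passed through shallow networks with polynomial activations, and distributions in which each feature is an arbitrary function of $r$ hidden bits. Each of these may also be conditioned on any event of probability $1/B$. The learner knows the bounds $r,\alpha,B$. It does not know $n$, $\mu$, $P$ or the density, and it never sees $z$.

**Noise.** An *$\eta$-corrupted sample* is formed by drawing $m$ independent examples from $D$, called the *clean draws*, and labelling them by $f^*$. An adversary then inspects them and replaces up to $\eta m$ by arbitrary labelled examples. This is the nasty noise model [BEK02]. We take $\eta\in(0,1/2]$ to be known.

**Precision.** The target has *precision $b$ at level $\eta$*, for an integer $b\ge1$, if
$$\mathbb P_D\big(|w^*\cdot x|<2^{-b}\|x\|\big)\le\eta .$$
We count real arithmetic operations, including comparisons and square roots. The parameter $b$ affects only the running time, and it is automatically polynomial in the usual cases.

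- If the examples have $b_0$-bit integer entries, every halfspace has a representation with $b=O(N(b_0+\log N))$.
- If $\mu$ is Gaussian, every halfspace has a representation with $b=O(r\log(rB/\eta)+\log(N\kappa))$. Here $\kappa$ is the condition number of $\mathbb E_\mu PP^\top$ on its range.

Appendix D verifies both statements.

**Pseudo-expectations.** A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $8$ in $q\in\mathbb R^N$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le4$. It *satisfies* $q^\top Aq\le a$ if $\tilde{\mathbb E}[(a-q^\top Aq)p^2]\ge0$ whenever $\deg p\le3$. Let $\mathcal E(A)$ be the convex set of pseudo-expectations that satisfy $q^\top Aq\le1$. It contains evaluation at each point of that ellipsoid.

### 2.2 Main Algorithm

The output is a decision list of *rules* of the form "if $x^\top Mx>0$, predict $\mathrm{sign}(w\cdot x)$". A rule *covers* the points that meet its condition. Each epoch finds one rule for the multiset $R$ of examples not yet covered.

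Within an epoch we maintain an ellipsoid $q^\top A_jq\le1$ of candidate weight vectors, and a scale $s_j(x)$ that measures how large these candidates can be at $x$. Either the target is comparable to this scale, and we find a rule, or it is much smaller, and we tighten the ellipsoid.

Let $K$ be the number given by Theorem 1 below for $\rho_0=2^{-34}\eta/B$, and set
$$\theta=\frac{2^{-36}}K,\qquad \gamma=\frac\theta2,\qquad \ell=\lceil\log(1/\eta)\rceil,\qquad L=\frac{64\ell}{\gamma^2},\qquad \beta=3\eta m .$$
If $K>1/\eta$ our guarantee is vacuous and we return a constant. We therefore assume $K\le1/\eta$.

> **Algorithm 1: Robust Learner**
>
> 1. Let $R$ be the input sample.
> 2. While $|R|>64L\beta$:
>    - (a) Set $A_0=I$. For $j=0,\dots,b$:
>      - Let $s_j^4$ be a $4$-envelope of $R$ for $A_j$ (Lemma 1).
>      - Set $\Sigma_j=\mathrm{avg}_R\,xx^\top/s_j(x)^2$ and $A_{j+1}=(A_j+\Sigma_j/\theta)/2$.
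>      - Find $W_j$ with $\mathrm{rank}(\Sigma_j)$ rows such that $W_j\Sigma_jW_j^\top=I$.
>      - Run Algorithm 2 on the labelled vectors $v=W_jx/s_j(x)$, $x\in R$.
>    - (b) If some run returns a rule covering at least $\gamma^2|R|/256$ examples, append one such rule and delete the examples it covers. Otherwise leave the loop.
> 3. Return the list, with default label $+1$.

**Envelopes.** The scales come from the following lemma, which makes no assumption on the data.

**Lemma 1.** *Let $p\in\{2,4\}$, let $A\succ0$, and let $R$ be a finite multiset of nonzero vectors. In $\mathrm{poly}(N,|R|)$ operations we can find $\tilde{\mathbb E}\in\mathcal E(A)$ such that $F(x)=\tilde{\mathbb E}(q\cdot x)^p$ is positive for $x\ne0$ and*
$$\mathrm{avg}_R\frac{\tilde{\mathbb E}'(q\cdot x)^p}{F(x)}\le4\qquad\text{for all }\tilde{\mathbb E}'\in\mathcal E(A). \tag{1}$$

We call $F$ a *$p$-envelope* of $R$ for $A$.

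**Why Do the Scales Shrink?** The update to $A_j$ forces every candidate to have a small second moment on $R$. For general data this need not reduce the scales: each candidate could be large on its own small set, and these sets together could fill $R$. Our main technical result excludes this for sources, even when the candidates are pseudo-expectations.

**Theorem 1 (Certificate).** *For $\rho_0\in(0,1/4]$ there is an explicit $K=(r\log(1/\rho_0)/\alpha)^{O(r)}$ with the following property. Let $\mu$ and $P$ be as in Definition 1. Let $u(z)\in[0,1]$ have mean $\rho\ge\rho_0$ under $\mu$, and write $\mathbb E_uf=\mathbb E_\mu[uf]/\rho$. Let $v(z)=\sigma(z)P(z)$ be bounded, where $\sigma$ is any measurable scalar function. If $\tilde{\mathbb E}$ satisfies $\mathbb E_u(q\cdot v)^2\le\vartheta$, then $Q(z)=\tilde{\mathbb E}(q\cdot v(z))^4$ obeys*
$$\big(\mathbb E_u\sqrt Q\big)^2\le eK\vartheta\,(\mathbb E_uQ)^{1/2}+\rho_0\,\mathbb E_uQ .$$

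The degree of the pseudo-expectation is $8$ however small $\rho$ is. The usual way to pass to a set of mass $\rho$ uses moments of order $\log(1/\rho)$, which would give a semidefinite program of quasi-polynomial size. We use such high-order information only to prove an inequality between quadratic forms, and every true inequality between quadratic forms is a sum of squares.

The next two lemmas apply Theorem 1 to the sample. They hold on an event $E$, defined in Lemma 5, that depends only on the unlabelled clean draws. For the analysis we define $A_j$ and $s_j$ for all $j\ge0$.

**Lemma 2.** *Suppose $E$ holds and $|R|\ge8\eta m$. Let $R^\circ\subseteq R$ be a sub-multiset of the clean draws with $|R^\circ|\ge|R|/2$. Then for every $j$,*
$$\mathrm{avg}_{R^\circ}\ln s_{j+1}\le\mathrm{avg}_{R^\circ}\ln s_j-1 .$$

**When Do We Find a Good Scale?** The scales cannot fall far below the target while the target remains a candidate. This bounds the number of iterations.

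**Lemma 3.** *Under the conditions of Lemma 2, suppose that $|w^*\cdot x|\ge2^{-b}\|x\|$ on $R^\circ$. Then for some $j\le b$, the function $g(x)=w^*\cdot x/s_j(x)$ satisfies*
$$\mathrm{avg}_R|g|\ge\gamma\,(\mathrm{avg}_R\,g^2)^{1/2}>0 .$$

### 2.3 Confidence-Rated Predictor

We now turn the conclusion of Lemma 3 into a rule. The predictor is a perceptron that may abstain. Given its current set of mistakes, it computes an envelope of that set. If the envelope is small on half of the mistakes, the corrupted points have little influence and it is safe to update. Otherwise it abstains where the envelope is large, which removes half of the mistakes and costs little coverage.

> **Algorithm 2: Confidence-Rated Predictor**
>
> **Input:** a multiset $R$ of at most $m$ labelled nonzero vectors $(v,y)$, with $\mathrm{avg}_R\,vv^\top=I$.
>
> Set $w=0$ and $\bar v=\mathrm{avg}_R\,yv$. Repeat at most $\lfloor64L\rfloor+1$ times:
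>
> 1. If $w\cdot\bar v<\gamma/4$, set $\Delta=\bar v$ and go to Step 5. Otherwise set $Y=0$.
> 2. Let $\mathcal C=\{(v,y)\in R: L(w\cdot v)^2>v^\top Yv\}$ and $\mathcal M=\{(v,y)\in\mathcal C: y\,w\cdot v<0\}$. If $|\mathcal M|\le64L\beta$, return "if $L(w\cdot v)^2>v^\top Yv$, predict $\mathrm{sign}(w\cdot v)$".
> 3. Compute a $2$-envelope $F(v)=v^\top Xv$ of $\mathcal M$ for $I$.
> 4. If $F(v)<L(w\cdot v)^2$ on at least half of $\mathcal M$, set $\Delta=\mathrm{avg}_{\mathcal M}\,yv/\sqrt{F(v)}$. Otherwise add $X$ to $Y$ and go to Step 2.
> 5. Set $w\leftarrow w+\Delta/(16\sqrt L)$.

In Step 3, $X=\tilde{\mathbb E}qq^\top$ is positive semidefinite with trace at most $1$. The returned rule is unchanged when $v$ is multiplied by a positive number. Hence $s_j(x)$ cancels, and we get a rule in $x$ of the stated form.

**Theorem 2.** *Any rule returned by Algorithm 2 makes at most $64L\beta$ mistakes on $R$. Suppose further that $|R|>64L\beta$, and that some unit vector $w^\circ$ satisfies $\mathrm{avg}_R|w^\circ\cdot v|\ge\gamma$, with $y\,w^\circ\cdot v\ge0$ on all but $\beta$ examples. Then the algorithm returns a rule covering at least $\gamma^2|R|/256$ examples.*

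## 3 Performance Guarantees

We first bound the training error. Given a unit vector $w^*$, call a labelled example *good* if it is one of the clean draws and $y\,w^*\cdot x\ge2^{-b}\|x\|$. Each clean draw may be used only once.

**Lemma 4.** *Suppose $E$ holds. Run Algorithm 1 on any multiset of at most $m$ examples, all but $\beta$ of which are good for some $w^*$. Then its output has $O(K^2\ell)$ rules and misclassifies $O(\eta mK^4\ell^2)$ of these examples.*

**Theorem 3 (Robust Learning).** *There is an absolute constant $C$ such that the following holds. Let $D$ be an $(r,\alpha,B)$-source on $\mathbb R^N$, and let $f^*$ be a halfspace of precision $b$ at level $\eta$. Given an $\eta$-corrupted sample of size $m\ge(N/\eta)^C\ln(2/\delta)$, Algorithm 1 uses $\mathrm{poly}(m,b)$ operations. With probability at least $1-\delta$, its output $\hat h$ satisfies*
$$\mathbb P_D(\hat h\ne f^*)\le\eta\,\Lambda(\eta),\qquad\text{where }\ \Lambda(\eta)=\Big(\frac{r\log(2B/\eta)}{\alpha}\Big)^{Cr}.$$

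The error does not depend on $N$, $n$ or $b$. The exponent of the running time does not depend on $r$, $\alpha$ or $B$.

**Corollary 1 (Agnostic Learning).** *Suppose the examples come from an $(r,\alpha,B)$-source, with an arbitrary conditional distribution of labels. Let $\mathrm{opt}$ be the error of a halfspace of precision $b$ at level $\epsilon$. Without knowing $\mathrm{opt}$, we can achieve error $O\big((\mathrm{opt}+\epsilon)\Lambda(\mathrm{opt}+\epsilon)\big)$ with probability $1-\delta$ in $\mathrm{poly}(N,1/\epsilon,b,\log(1/\delta))$ operations, for any $\epsilon>0$ with $\mathrm{opt}+\epsilon\le1$.*

**Comparison.** The general method of [DKS18] relies on anti-concentration. Already for the degree-$r$ monomials of a Gaussian, it gives error $\tilde O(\eta^{1/(r+1)})$. The algorithms of [DKKLZ24, CKSV25, D+26] observe the underlying Gaussian or Boolean coordinates. For an unknown map of discrete hidden variables, we know of no earlier fully polynomial algorithm whose error is independent of the dimension and tends to zero with $\eta$. The guarantees for log-concave distributions in [ABL17, DKM26] concern an incomparable family.

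Some dependence on $B$ is needed. Every distribution on $\{\pm1\}^n$ is a $(1,1/2,2^n)$-source, so a bound free of $B$ would contradict the conditional hardness result of [Dan16].

### 3.1 Multiclass Linear Classifiers

Lemma 4 applies to arbitrary subsets of the sample, including subsets selected by their labels. This makes the one-versus-one reduction robust.

**Corollary 2.** *Let $D$ be an $(r,\alpha,B)$-source, and let $f^*(x)=\arg\max_{i\le k}w_i\cdot x$ with distinct $w_i$. Suppose that, with probability at least $1-\eta$, every pair $i\neq j$ satisfies $|(w_i-w_j)\cdot x|\ge2^{-b}\|w_i-w_j\|\|x\|$. From an $\eta$-corrupted sample, we can achieve error $k^2\eta\Lambda(\eta)$ with probability $1-\delta$ in $\mathrm{poly}(k,N,1/\eta,b,\log(1/\delta))$ operations.*

### 3.2 Case Study: Polynomial Threshold Functions

The monomials of degree at most $d$ in an $(r,\alpha,B)$-source form a $(dr,\alpha,B)$-source. Theorem 3 therefore applies to degree-$d$ polynomial threshold functions under every source. We record the most familiar cases.

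**Corollary 3.** *Let $D$ have density at most $B$ with respect to the standard Gaussian on $\mathbb R^n$, or with respect to a product distribution on $\{\pm1\}^n$ with marginal probabilities in $[\alpha,1-\alpha]$. In the Gaussian case put $\alpha=1/2$. From an $\eta$-corrupted sample, degree-$d$ polynomial threshold functions can be learned to error*
$$\eta\,\big(d\log(2B/\eta)/\alpha\big)^{O(d)}$$
*with probability $1-\delta$ in $\mathrm{poly}((n+1)^d,1/\eta,\log(2B/\delta))$ operations.*

For the Gaussian, this improves the bound $O_{c,d}(\eta^{1-c})$ of [DKKLZ24] to the $\tilde O_d(\eta)$ they ask for. They also ask for $O_d(\eta)$, which we do not obtain. For the uniform hypercube and $d\ge2$, the dimension-free guarantee of [DK19] requires $1/\eta$ to be an Ackermann-type function of the inverse error.

## 4 Related Work

Near-optimal robust learning of halfspaces began with the localization method of [ABL17]. Learning a partial classifier and continuing on the remainder goes back at least to [RS88, BFKV98], and is central to [DKKLZ24, DKM26]. Choosing where to abstain through a convex program over all candidate hypotheses, with a nonzero error budget, is due to [ZC14]. Their linear program has a constraint for each labelling of the data, while Algorithm 2 controls the candidates through second moments.

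Outlier removal and Forster transforms create a margin under arbitrary distributions [BFKV98, DKT21], but this margin decays polynomially with the dimension. Lemma 3 replaces the dimension by the polylogarithmic quantity $K$. Lemma 1 is an algorithmic form of the optimality condition for log-optimal portfolios [BC88].

Sum-of-squares proofs of $(2,4)$-hypercontractivity and small-set expansion are due to [BBHKSZ12]. Lemmas 6 and 7 adapt their arguments, and we include the proofs. Certified fourth moments were used for learning halfspaces in [GKSV23]. Random low-dimensional restrictions obtained by hashing coordinates are used for local correction of polynomials on the cube in [ABPSS24], and [KR11] use random subspaces as samplers. In our argument such restrictions occur only in the analysis, which is why the generator can remain unknown.

## A Additional Notation and Concentration Lemmas

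For polynomials in $q$ of degree at most $8$, we write $f\preceq g$ if $g-f$ is a sum of squares. This implies $\tilde{\mathbb E}f\le\tilde{\mathbb E}g$. Such sums of squares form a closed convex cone, so the relation survives averaging and limits. For matrices, $\preceq$ is the semidefinite order. If $\tilde{\mathbb E}\in\mathcal E(A)$ and $A'\preceq aA$ with $a>0$, then $\tilde{\mathbb E}$ satisfies $q^\top A'q\le a$.

For $\lambda\in[0,1]$, a *$\lambda$-correlated copy* $z'$ of $z\sim\mu$ is drawn independently in each coordinate. A discrete coordinate is kept with probability $\lambda$ and resampled otherwise. A Gaussian coordinate becomes $\lambda z_i+\sqrt{1-\lambda^2}\,\xi_i$, with $\xi_i$ a fresh Gaussian.

Let $T_\lambda f(z)=\mathbb E[f(z')\mid z]$. This operator is self-adjoint and preserves means. It multiplies the degree-$j$ part $f^{=j}$ of the orthogonal Hermite–Hoeffding decomposition by $\lambda^j$. In particular, $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$.

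**Fact 1 (Hypercontractivity; [OD14], Chapters 10 and 11).** *If $t\ge2$ and $\lambda\le\sqrt{\alpha/t}$, then $\|T_\lambda f\|_2\le\|f\|_{1+1/t}$ under $\mu$.*

The cited results give this for discrete and for Gaussian coordinates, and the inequality tensorizes.

**Fact 2 (VC bound).** *The sets obtained by applying a fixed Boolean formula to $J$ polynomial inequalities of degree at most $d$ in $\mathbb R^N$ have VC dimension $V=O(J(N+1)^d\log(2J))$. With probability $1-\delta$, a sample of size $O((V+\ln(1/\delta))/\xi^2)$ estimates all their probabilities within $\xi$.*

We also need to represent arbitrary subsets of the clean draws by weightings of $D$. Given an $N\times N$ matrix $W$ and quartic forms $p,p'$ that are positive away from zero, define
$$\psi(x)=\frac{Wx}{p(x)^{1/4}},\qquad U=\Big\{x:\ 2^{-24}\le\frac{p'(x)}{p(x)}\le256,\ \ \|\psi(x)\|^2\le8N\Big\}. \tag{2}$$

**Lemma 5.** *Let $\xi=\theta\eta/2$ and $m\ge(N/\eta)^C\ln(2/\delta)$, for a large enough absolute constant $C$. There is an event $E$ of probability at least $1-\delta/3$ on which the following holds. For all $W,p,p'$ and every sub-multiset $S$ of the clean draws lying in $U$, there is a function $u_0:\mathbb R^N\to[0,1]$, vanishing outside $U$, such that*
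$$\mathbb E_Du_0\ge\frac{|S|}m-\xi,\qquad \mathbb E_D[u_0\psi\psi^\top]\preceq\frac1m\sum_{x\in S}\psi(x)\psi(x)^\top+\xi I .$$

The proof is in Appendix E.

## B Proofs Related to the Certificate

In this section $\mathbb E$ is expectation under $\mu$ unless stated otherwise. Set
$$t=\lceil\ln(1/\rho_0)\rceil,\qquad\lambda_1=\sqrt{\alpha/t},\qquad\lambda_2=\sqrt\alpha/2,\qquad\lambda_0=(\lambda_1\lambda_2)^2,\qquad c=\lceil6/\lambda_0\rceil .$$
Let $\nu$ be the least positive integer with $2^{-\lambda_0\nu}\le\rho_0^2(c\nu)^{-r}$, and define $K=(c\nu)^r$. Both $c$ and $\nu$ are at most $(rt/\alpha)^{O(1)}$, so $K$ has the size claimed in Theorem 1.

A *form-valued function* assigns to each $z$ a quadratic form in $q$, with coefficients that are bounded and measurable in $z$. The operators $T_\lambda$ act on these coefficients.

**Lemma 6.** *For form-valued functions $f$ and $g$,*
$$\mathbb E[(T_{\lambda_2}f)^2(T_{\lambda_2}g)^2]\preceq\mathbb Ef^2\cdot\mathbb Eg^2 .$$

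*Proof.* Write $\lambda=\lambda_2$. First take a single discrete coordinate. Let $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0,g_0$ are the means. The left side is the expectation of
$$f_0^2g_0^2+\lambda^2(f_0^2g_1^2+f_1^2g_0^2+4f_0g_0f_1g_1)+2\lambda^3(f_0f_1g_1^2+g_0g_1f_1^2)+\lambda^4f_1^2g_1^2 .$$
Apply $2ab\preceq a^2+b^2$ to the pairs $(f_0g_1,f_1g_0)$, $(f_0g_1,f_1g_1)$ and $(f_1g_0,f_1g_1)$. This gives the bound
$$f_0^2g_0^2+(3\lambda^2+\lambda^3)(f_0^2\,\mathbb Eg_1^2+g_0^2\,\mathbb Ef_1^2)+(2\lambda^3+\lambda^4)\,\mathbb E[f_1^2g_1^2].$$
Every atom has mass at least $\alpha$, so $\mathbb E[f_1^2g_1^2]\preceq\alpha^{-1}\mathbb Ef_1^2\,\mathbb Eg_1^2$. Also $3\lambda^2+\lambda^3\le1$ and $2\lambda^3+\lambda^4\le\alpha$. The bound is therefore $\preceq(f_0^2+\mathbb Ef_1^2)(g_0^2+\mathbb Eg_1^2)$, as required.

The inequality tensorizes. Let $T'$ be the noise operator on all coordinates but the last, and write $\bar z$ for those coordinates. Applying the one-coordinate inequality to $T'f$ and $T'g$ bounds the left side by
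$$\mathbb E_{z_n,z_n'}\mathbb E_{\bar z}\big[T'f(\bar z,z_n)^2\,T'g(\bar z,z_n')^2\big],$$
where $z_n,z_n'$ are independent. Apply induction to $f(\cdot,z_n)$ and $g(\cdot,z_n')$, and average.

It remains to treat one Gaussian coordinate. The left side equals $\mathbb E[f(z^1)f(z^2)g(z^3)g(z^4)]$, where the $z^i$ are conditionally independent $\lambda$-correlated copies of $z$. If $f,g$ are continuous, apply the discrete result to their compositions with a normalized sum of uniform signs, and pass to the limit by the multivariate central limit theorem. The general case follows by approximating the coefficients in $L^4$ by bounded continuous functions. ∎

**Lemma 7.** *Let $G$ be a form-valued function whose values are positive semidefinite. If $\tilde{\mathbb E}$ satisfies $\mathbb EG\le\vartheta$, then*
$$\tilde{\mathbb E}\,\mathbb E(T_{\lambda_2}G)^2\le\vartheta\,\big(\tilde{\mathbb E}\,\mathbb EG^2\big)^{1/2}.$$

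*Proof.* Let $Z=T_{\lambda_2}T_{\lambda_2}G$ and $a=\mathbb E(T_{\lambda_2}G)^2=\mathbb E[GZ]$. Lemma 6 with $f=g=T_{\lambda_2}G$ gives $\mathbb EZ^4\preceq a^2$. For independent $z,z'$,
$$\mathbb EG\cdot\mathbb E[GZ^2]-a^2=\tfrac12\,\mathbb E\big[G(z)G(z')(Z(z)-Z(z'))^2\big]\succeq0 .$$
Since $\mathbb E[GZ^2]$ is a sum of squares of cubics, we may multiply the constraint by it. Hence
$$\tilde{\mathbb E}a^2\le\vartheta\,\tilde{\mathbb E}\,\mathbb E[GZ^2]\le\tfrac12\vartheta^2\,\tilde{\mathbb E}\,\mathbb EG^2+\tfrac12\tilde{\mathbb E}\,\mathbb EZ^4\le\tfrac12\vartheta^2\,\tilde{\mathbb E}\,\mathbb EG^2+\tfrac12\tilde{\mathbb E}a^2 .$$
The middle step uses $(\vartheta G-Z^2)^2\succeq0$. Rearrange and use $(\tilde{\mathbb E}a)^2\le\tilde{\mathbb E}a^2$. ∎

*Proof (of Theorem 1).* Define the form-valued function $H=u\,(q\cdot v)^2$, and let
$$\Phi(\lambda)=\tilde{\mathbb E}\,\mathbb E[H\,T_\lambda H]=\sum_j\lambda^j\,\tilde{\mathbb E}\,\mathbb E(H^{=j})^2 .$$
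All coefficients in this series are nonnegative, so $\Phi$ is nonnegative and nondecreasing on $[0,1]$. Also $\Phi(1)=\mathbb E[u^2Q]\le\rho\,\mathbb E_uQ$.

**Step 1: Bounding $\Phi(\lambda_0)$.** Let $p=1+1/t$. For every bounded real function $f$,
$$\mathbb E(T_{\lambda_1}(uf))^2\le\big(\mathbb E\,u^p|f|^p\big)^{2/p}\le\rho^{2/p}\,\mathbb E_uf^2\le e^2\rho^2\,\mathbb E_uf^2 .$$
The first inequality is Fact 1. The second uses $u^p\le u$ and Jensen's inequality. The third uses $2/p=2-2/(t+1)$ and $\ln(1/\rho)\le t$.

Take $f=v^\top Mv$ for an arbitrary symmetric matrix $M$. Both ends of the display are quadratic forms in the entries of $M$, so their difference is a sum of squares of linear forms in $M$. Substitute $M=qq^\top$. For $G=T_{\lambda_1}H/\rho$ we obtain
$$\tilde{\mathbb E}\,\mathbb EG^2\le e^2\,\mathbb E_uQ .$$
The values of $G$ are positive semidefinite, and $\mathbb EG=\mathbb E_u(q\cdot v)^2$. Lemma 7 gives
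$$\Phi(\lambda_0)=\rho^2\,\tilde{\mathbb E}\,\mathbb E(T_{\lambda_2}G)^2\le e\rho^2\vartheta\,(\mathbb E_uQ)^{1/2}. \tag{3}$$

**Step 2: A coupling of low rank.** For $i\in[n]$, $j\in[\nu]$ and $l\in[c]$, let $\xi_{ijl}$ be independent copies of $z_i$. Let $J_i$ be independent and uniform in $[\nu]$. For each $a\in[c]^\nu$ define
$$z_i^a=\begin{cases}\xi_{i,J_i,a_{J_i}}&\text{if coordinate $i$ is discrete,}\\ \nu^{-1/2}\sum_j\xi_{i,j,a_j}&\text{if it is Gaussian.}\end{cases}$$
Each $z^a$ has law $\mu$. If $a$ and $a'$ agree in a $\lambda$ fraction of positions, then $z^a$ and $z^{a'}$ are $\lambda$-correlated.

For uniform independent $a,a'$, the number of agreements is binomial with mean $\nu/c\le\lambda_0\nu/6$. By the Chernoff bound it exceeds $\lambda_0\nu$ with probability at most $2^{-\lambda_0\nu}\le\rho_0^2/K$. Writing $H_a=H(z^a)$, we conclude that
$$\mathbb E_{\xi,J}\,\tilde{\mathbb E}(\mathrm{avg}_aH_a)^2\le\Phi(\lambda_0)+\frac{\rho_0^2}K\,\rho\,\mathbb E_uQ. \tag{4}$$

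Now fix $\xi$ and $J$. As functions of $a$, the constant $1$, the Gaussian coordinates of $z^a$, and the indicators of the values of its discrete coordinates are all linear combinations of the $c\nu$ functions $\mathbf 1[a_j=l]$. Thus $P(z^a)$ is a homogeneous polynomial of degree $r$ in these functions. The vectors $P(z^a)$ therefore span a space of dimension at most $(c\nu)^r=K$.

**Step 3: Leverage scores.** Keep $\xi,J$ fixed. Put $f_a=\sqrt{u(z^a)}\,v(z^a)$, $\Gamma=\sum_af_af_a^\top$ and $\tau_a=f_a^\top\Gamma^+f_a$, where $\Gamma^+$ is the pseudo-inverse. Each $f_a$ is a multiple of $P(z^a)$, so $\sum_a\tau_a=\mathrm{rank}\,\Gamma\le K$.

We have $f_af_a^\top\preceq\tau_a\Gamma$, that is, $H_a\preceq\tau_a\sum_{a'}H_{a'}$. Multiply by the square $H_a$, apply $\tilde{\mathbb E}$, and use Cauchy–Schwarz:
$$\sum_a(\tilde{\mathbb E}H_a^2)^{1/2}\le\sum_a\sqrt{\tau_a}\,\Big(\tilde{\mathbb E}\Big[H_a\sum_{a'}H_{a'}\Big]\Big)^{1/2}\le\sqrt K\,\Big(\tilde{\mathbb E}\Big(\sum_aH_a\Big)^2\Big)^{1/2}.$$
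The summand on the left is $u(z^a)\sqrt{Q(z^a)}$. Divide by $c^\nu$, average over $\xi,J$, and apply Jensen's inequality. With (3) and (4), this gives
$$\rho^2\big(\mathbb E_u\sqrt Q\big)^2\le eK\rho^2\vartheta\,(\mathbb E_uQ)^{1/2}+\rho_0^2\rho\,\mathbb E_uQ .$$
Divide by $\rho^2$ and use $\rho\ge\rho_0$. ∎

## C Remaining Proofs from Section 2

*Proof (of Lemma 1).* After a change of coordinates, $A=I$. Every $\tilde{\mathbb E}\in\mathcal E(I)$ has $\tilde{\mathbb E}(q\cdot x)^p\le\|x\|^p$, by $(q\cdot x)^2\preceq\|x\|^2\|q\|^2$ and the constraint. Start from the uniform distribution on the unit sphere, for which $F(x)\ge\|x\|^p/N^2$.

For a given $F$, maximizing the left side of (1) is a semidefinite program of size $N^{O(1)}$. Its feasible set $\mathcal E(I)$ is fixed and bounded, and the uniform distribution on the ball is strictly feasible. Scale the objective so that its largest coefficient has magnitude $1$. Its optimum is then at least an absolute constant, as is seen by restricting to the at most four variables in that monomial. The ellipsoid method therefore finds a feasible $\tilde{\mathbb E}'$ attaining half the optimum in polynomial time.

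If $\tilde{\mathbb E}'$ has value at most $2$, then (1) holds and we stop. Otherwise replace $\tilde{\mathbb E}$ by $(1-a)\tilde{\mathbb E}+a\tilde{\mathbb E}'$, where $a=1/(8|R|)$. This keeps $F$ positive.

To measure the gain in $\mathrm{avg}_R\ln F$, lower the ratios $\tilde{\mathbb E}'(q\cdot x)^p/F(x)$ to numbers $\omega_x\ge0$ with average exactly $2$. Then $\omega_x\le2|R|$, so $\mathrm{avg}(\omega_x-1)^2\le4|R|$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, the gain is at least
$$\mathrm{avg}\ln(1+a(\omega_x-1))\ge a-4|R|a^2=\frac1{16|R|}.$$
The total gain is at most $2\ln N$, so there are at most $32|R|\ln N$ updates. ∎

*Proof (of Lemma 2).* Let $\tilde{\mathbb E}\in\mathcal E(A_{j+1})$ be the pseudo-expectation defining $s_{j+1}$, and put
$$Q(x)=\frac{s_{j+1}(x)^4}{s_j(x)^4}=\tilde{\mathbb E}\Big(\frac{q\cdot x}{s_j(x)}\Big)^4 .$$
Since $A_j\preceq2A_{j+1}$, replacing $q$ by $q/\sqrt2$ turns $\tilde{\mathbb E}$ into a member of $\mathcal E(A_j)$. By (1), $\mathrm{avg}_RQ\le16$.

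In (2), take $W=A_j^{-1/2}$, $p=s_j^4$ and $p'=s_{j+1}^4$. Applying (1) at the points $q=A_j^{-1/2}e_i$ gives
$$\mathrm{avg}_R\|\psi\|^4\le N\sum_i\mathrm{avg}_R\,\psi_i^4\le4N^2 .$$
By Markov's inequality, each of the conditions $Q>256$ and $\|\psi\|^2>8N$ holds on at most $|R|/16$ examples.

Let $S=R^\circ\cap U$. We claim that $|S|<|R|/8$. Suppose not, so that $|S|\ge\eta m$, and take $u_0$ from Lemma 5. Then $\mathbb E_Du_0\ge|S|/(2m)\ge\eta/2$, and
$$\frac{\mathbb E_D[u_0\psi\psi^\top]}{\mathbb E_Du_0}\preceq16\,\mathrm{avg}_R\,\psi\psi^\top+\theta I .$$
Conjugating by $A_j^{1/2}$ gives
$$\frac{\mathbb E_D[u_0\,xx^\top/s_j^2]}{\mathbb E_Du_0}\preceq16\Sigma_j+\theta A_j\preceq32\theta A_{j+1}. \tag{5}$$

Let $\pi\le B$ be the density of the hidden variable. Define
$$u(z)=\frac{u_0(P(z))\,\pi(z)}B,\qquad v(z)=\frac{\mathbf 1[P(z)\in U]\,P(z)}{s_j(P(z))}.$$
Then $u\in[0,1]$, $\mathbb E_\mu u\ge\eta/(2B)\ge\rho_0$, and $v$ is bounded. By (5), Theorem 1 applies with $\vartheta=32\theta$. On the support of $u$ we have $2^{-24}\le Q\le256$. Therefore
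$$2^{-24}\le eK\cdot32\theta\cdot16+256\rho_0\le\Big(\frac e8+\frac14\Big)2^{-24},$$
a contradiction. This proves the claim.

It follows that at most $|R|/4\le|R^\circ|/2$ examples of $R^\circ$ have $Q\ge2^{-24}$. Since $\mathrm{avg}_{R^\circ}Q\le32$, Jensen's inequality gives
$$\mathrm{avg}_{R^\circ}\ln Q\le\tfrac12\ln2^{-24}+\mathrm{avg}_{R^\circ}\ln(1+Q)\le-12\ln2+\ln33<-4 .$$
The lemma follows from $\ln Q=4(\ln s_{j+1}-\ln s_j)$. ∎

*Proof (of Lemma 3).* We have $s_0(x)\le\|x\|$, so Lemma 2 gives $\mathrm{avg}_{R^\circ}\ln(\|x\|/s_j)\ge j$. Suppose that $w^{*\top}A_jw^*\le1$. By (1), $\mathrm{avg}_{R^\circ}(w^*\cdot x/s_j)^4\le8$. Hence
$$j-b\ln2\le\mathrm{avg}_{R^\circ}\ln\frac{|w^*\cdot x|}{s_j(x)}\le\frac{\ln8}4<1 ,$$
and so $j\le b$.

The condition $w^{*\top}A_jw^*\le1$ holds at $j=0$. Thus for some $j\le b$ it holds at $j$ and fails at $j+1$. By the definition of $A_{j+1}$, this forces $\mathrm{avg}_R\,g^2=w^{*\top}\Sigma_jw^*>\theta$. By (1), $\mathrm{avg}_R\,g^4\le4$. Hölder's inequality now gives
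$$\mathrm{avg}_R|g|\ge\frac{(\mathrm{avg}_R\,g^2)^{3/2}}{(\mathrm{avg}_R\,g^4)^{1/2}}\ge\frac\theta2\,(\mathrm{avg}_R\,g^2)^{1/2}.\qquad∎$$

*Proof (of Theorem 2).* The bound on mistakes is the stopping condition. When Step 4 adds $X$ to $Y$, only mistakes with $F(v)<L(w\cdot v)^2$ can remain, so $|\mathcal M|$ is at least halved. Since $m2^{-\ell}\le64L\beta$, there are at most $\ell$ additions for each $w$. In particular, $\mathrm{tr}\,Y\le\ell$.

**Progress.** We show that every update satisfies
$$\|\Delta\|\le2,\qquad(w^\circ-w)\cdot\Delta\ge\frac1{4\sqrt L}. \tag{6}$$

In Step 1 we have $\|\bar v\|\le1$. Cauchy–Schwarz on the at most $\beta$ exceptional examples gives
$$w^\circ\cdot\bar v\ge\gamma-2\sqrt{\beta/|R|}\ge\gamma/2 .$$
Hence $(w^\circ-w)\cdot\bar v\ge\gamma/4\ge1/(4\sqrt L)$.

In Step 4, (1) gives $\mathrm{avg}_{\mathcal M}(q\cdot v)^2/F\le4$ for every unit vector $q$, so $\|\Delta\|\le2$. Only exceptional examples contribute negatively to $w^\circ\cdot\Delta$. By Cauchy–Schwarz,
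$$w^\circ\cdot\Delta\ge-2\sqrt{\beta/|\mathcal M|}\ge-\frac1{4\sqrt L}.$$
Every example in $\mathcal M$ is a mistake of $w$, so the test in Step 4 gives
$$-w\cdot\Delta=\mathrm{avg}_{\mathcal M}\frac{|w\cdot v|}{\sqrt F}\ge\frac1{2\sqrt L}.$$
This proves (6).

By (6), each update decreases $\|w-w^\circ\|^2$ by at least $\frac1{32L}-\frac1{64L}=\frac1{64L}$. This quantity starts at $1$. So the algorithm returns after at most $64L$ updates, and $\|w\|\le2$ throughout.

**Coverage.** At return, $\mathrm{avg}_R|w\cdot v|\ge w\cdot\bar v\ge\gamma/4$. The examples outside $\mathcal C$ contribute at most
$$\mathrm{avg}_R\sqrt{v^\top Yv/L}\le\sqrt{\ell/L}=\gamma/8$$
to this average. By Cauchy–Schwarz, those in $\mathcal C$ contribute at most $2\sqrt{|\mathcal C|/|R|}$. Therefore $|\mathcal C|\ge\gamma^2|R|/256$. ∎

## D Proofs from Section 3

*Proof (of Lemma 4).* In any epoch, let $R^\circ$ be the good examples in $R$. Since $|R|>64L\beta$, the conditions of Lemmas 2 and 3 hold. Take $j$ and $g$ from Lemma 3.

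The map $W_j$ is a bijection from the span of $R$ to its target space. So there is a vector $w^\circ$ with $w^\circ\cdot v=g/(\mathrm{avg}_R\,g^2)^{1/2}$ on $R$. It has unit length because $\mathrm{avg}_R\,vv^\top=I$, and it meets the conditions of Theorem 2. Hence every epoch finds a rule.

Each rule removes at least a $\gamma^2/256$ fraction of $R$, so there are $J\le\lceil256\gamma^{-2}\ln(1/\eta)\rceil=O(K^2\ell)$ rules. Each makes at most $64L\beta$ mistakes, and at most $64L\beta$ examples remain uncovered. The total is $64L\beta(J+1)=O(\eta mK^4\ell^2)$. ∎

*Proof (of Theorem 3).* Consider three events.

1. The event $E$ holds.
2. At most $2\eta m$ clean draws have $|w^*\cdot x|<2^{-b}\|x\|$.
3. For every list of $O(K^2\ell)$ rules, its disagreement with $f^*$ on the clean draws is within $\eta$ of its disagreement under $D$.

Each has probability at least $1-\delta/3$, by Lemma 5, Hoeffding's inequality and Fact 2 respectively. For the third we use $K\le1/\eta$.

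When all three hold, at most $\beta=3\eta m$ input examples are not good, so Lemma 4 applies. Undoing the corruptions adds at most $\eta m$ mistakes. Thus $\mathbb P_D(\hat h\ne f^*)=O(\eta K^4\ell^2)$, which is at most $\eta\Lambda(\eta)$ for a large enough $C$.

There are $O(K^2\ell)$ epochs. Each has $b+1$ iterations, and each iteration computes $O(L\ell)$ envelopes. By Lemma 1 the number of operations is $\mathrm{poly}(m,b)$. ∎

*Proof (of Corollary 1).* We may assume $\mathrm{opt}+\epsilon\le1/8$. Run Algorithm 1 for each $\eta=2^i\epsilon\le1/2$, and select among the outputs using a fresh validation sample. One of these values lies between $2(\mathrm{opt}+\epsilon)$ and $4(\mathrm{opt}+\epsilon)$. For that value the sample is $\eta$-corrupted with high probability, so the output has error at most $\mathrm{opt}+\eta\Lambda(\eta)$. Validation adds at most $\epsilon$, and $\Lambda$ is decreasing. ∎

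*Proof (of Corollary 2).* For each pair $i<j$, run Algorithm 1, with the same $\beta=3\eta m$, on the examples whose observed label is $i$ or $j$. With high probability, all but $\beta$ of these are good for $(w_i-w_j)/\|w_i-w_j\|$, so Lemma 4 applies.

Predict a class that wins all of its pairwise comparisons, or class $1$ if there is none. An uncorrupted example is misclassified only if it is a training mistake in one of the $\binom k2$ runs. So there are $O(k^2\eta mK^4\ell^2)$ mistakes on the clean draws. The error set is a fixed Boolean formula in $O(k^2K^2\ell)$ inequalities of degree at most two, and Fact 2 finishes the proof. ∎

*The precision bounds of Section 2.1.* Suppose the examples have $b_0$-bit integer entries. The support is finite and the first coordinate is $1$, so the system $f^*(x)\,w\cdot x\ge1$, over all $x$ in the support, is feasible. By Cramer's rule it has a solution of norm $2^{O(N(b_0+\log N))}$. This gives the first bound.

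Now suppose $\mu$ is Gaussian. Choose $w^*$ in the range of $\mathbb E_\mu PP^\top$, whose nonzero eigenvalues lie in some interval $[a,\kappa a]$. The Carbery–Wright inequality [CW01] states that a nonzero degree-$r$ polynomial $f$ has $\mu(|f|\le\varepsilon\|f\|_2)=O(r\varepsilon^{1/r})$. Apply it to $f=w^*\cdot P$, for which $\|f\|_2\ge\sqrt a$, and apply Markov's inequality to $\|P\|^2$. Outside a set of $\mu$-measure $\eta/B$,
$$|w^*\cdot P|\ge\big(\Omega(\eta/(rB))\big)^r\sqrt a,\qquad\|P\|^2\le2N\kappa aB/\eta .$$
The exceptional set has probability at most $\eta$ under the source. This gives the second bound.

*Proof (of Corollary 3).* Map each example to its monomials of degree at most $d$ in the Boolean case, and to its orthonormal Hermite polynomials of degree at most $d$ in the Gaussian case. The image is a $(d,\alpha,B)$-source in dimension at most $(n+1)^d$. It has entries $\pm1$ in the first case and $\kappa=1$ in the second. Apply Theorem 3 with the precision bounds above. ∎

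## E Proof of the Concentration Lemma

*Proof (of Lemma 5).* For given $W,p,p'$, define
$$\Psi(x)=\mathbf 1_U(x)\,\big(1,\ \psi(x)\psi(x)^\top\big)\in\mathbb R^{1+N^2}.$$
Its Euclidean norm is at most $9N$. For a unit vector $\phi$ and $\tau\ge0$, the set $\{x:\phi\cdot\Psi(x)>\tau\}$ has the form
$$U\cap\big\{x:x^\top Mx>a\sqrt{p(x)}\big\}$$
for some matrix $M$ and real number $a$. After squaring, this is one of two fixed Boolean formulas, depending on the sign of $a$, in $O(1)$ polynomial inequalities of degree at most $4$.

Let $E$ be the event that the clean draws estimate the probabilities of all these sets within $\xi/(18N)$. Since $K\le1/\eta$, we have $\xi\ge2^{-37}\eta^2$. Fact 2 then shows that $\mathbb P(E)\ge1-\delta/3$.

On $E$, integrating over $\tau\in[0,9N]$ shows that for every $S$ and every unit vector $\phi$,
$$\phi\cdot\frac1m\sum_{x\in S}\Psi(x)\le\frac1m\sum_{x\text{ clean}}(\phi\cdot\Psi(x))_+\le\mathbb E_D(\phi\cdot\Psi)_++\frac\xi2 .$$
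The function $\phi\mapsto\mathbb E_D(\phi\cdot\Psi)_+$ is the support function of the convex set $\{\mathbb E_D[u_0\Psi]:0\le u_0\le1\}$. Hence $\frac1m\sum_S\Psi$ lies within distance $\xi/2$ of this set, and within $\xi$ of one of its members. Multiplying the corresponding $u_0$ by $\mathbf 1_U$ does not change that member.

The first coordinate gives the bound on $\mathbb E_Du_0$. The remaining coordinates give the matrix bound, because the operator norm is at most the Frobenius norm. ∎
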